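# Weight Pushing by Conditioning on the First Edge

Claude

*Autonomous unpublished manuscript*

### Abstract

Multiplicative updates over the paths of a digraph can be simulated with one weight per edge. The main theorem of Takimoto and Warmuth (2003) states that Mohri's Weight Pushing algorithm makes this simulation exact. The usual proof consists of two calculations, a recurrence for the kernels and a telescoping product of kernel ratios. It also needs every kernel to be positive and finite, which the hypotheses do not guarantee.

In this paper we prove the theorem with one calculation: we condition a random path on its first edge. The proof covers cycles and zero or infinite kernels without any preparation of the graph. Conditioning is a classical idea and the usual proof is already short, so the saving for this theorem alone is modest. The same point of view gives larger savings for the accompanying results on uniqueness and on regular expressions.

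**Keywords:** Path Kernels, Multiplicative Updates, Weight Pushing, Random Paths.

## 1. Introduction

Many on-line algorithms keep a probability distribution over a set of experts. After each trial they multiply every probability by a factor and normalize. When the experts are the source-to-sink paths of a digraph, there are too many of them to list. One stores the transition probabilities of a random walk instead.

Suppose that the factor of a path is a product of factors attached to its edges. Takimoto and Warmuth (2003, Theorem 1) show that the updated distribution again comes from a random walk, and that the Weight Pushing algorithm finds its transition probabilities. This theorem underlies their algorithms for routing, shortest paths, disjunctions and prunings.

In this paper we prove the theorem by identifying what the new weights are. Draw a path from a vertex $u$ to the sink, with probability proportional to its updated weight. The new weight of an edge leaving $u$ is the probability that this edge comes first. The three conclusions of the theorem then become three basic rules of probability.

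**Paper outline:** Section 2 defines the update. Section 3 gives an example that suggests the proof and shows where the pushing formula needs a convention. Section 4 contains the whole proof of the theorem and uses no outside result. We conclude in Section 5. The appendices are not needed for the main theorem. They reprove the two uniqueness theorems of Takimoto and Warmuth (Appendices A and B) and the correctness of their algorithms on syntax trees (Appendix C).

**Relationship to previous work:** The algorithm is due to Mohri (1998); see also Mohri and Riley (2001). Apart from the treatment of zero and infinite kernels, the statements proved here are those of Takimoto and Warmuth (2003). The shortest earlier proofs of the main theorem that we know are theirs and that of Agarwal and Thakkar (2026, Theorem 10), who work over complete commutative semirings. Both obtain the outflow condition from a recurrence and the product form by telescoping. The first leaves the case of a zero or infinite denominator untreated. The second assumes that the automaton is trim and the denominators are invertible, and checks invertibility separately.

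Our tools are not new. Reweighting a Markov chain by conditioning is the $h$-transform of Doob (1957), which Stojmirović and Yu (2009) apply to damped walks on networks. Choosing a path edge by edge according to the number of its completions goes back to Wilf (1977). Goodman (1998, Theorem 2.9) verifies a renormalization of grammars through the probabilities of prefixes. Our contribution is to arrange the proof of the main theorem around a single conditioning step, and to use the same viewpoint for the results that accompany it.

## 2. Path Weights and Their Update

Let $G$ be a finite digraph with a source $s$ and a sink $t$, where no edge leaves $t$. Cycles, loops and parallel edges are allowed. We write $e=(u,v)$ when the edge $e$ goes from $u$ to $v$. Paths may repeat edges, and products along a path count repetitions. Let $\mathcal P(u)$ be the countable set of paths from $u$ to $t$, so that $\mathcal P(t)$ contains only the empty path. Weights are non-negative reals, sums take values in $[0,\infty]$, and $0\cdot\infty=0$.

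We consider the following properties of path weights $W$ and edge weights $w$.

**P1** $W_P=\prod_{e\in P}w_e$ for every $P\in\mathcal P(s)$.

**P2** Every vertex $u\ne t$ has outflow one, that is, $\sum_{e\text{ leaving }u}w_e=1$.

**P3** $\sum_{P\in\mathcal P(s)}W_P=1$.

An update is given by edge factors $b$ with the following property.

**P4** All $b_e\ge0$, and $Z=\sum_{P\in\mathcal P(s)}W_P\prod_{e\in P}b_e$ is positive and finite.

The updated path weights are

$$\tilde W_P=\frac1Z\,W_P\prod_{e\in P}b_e. \tag{2.1}$$

Put $a_e=w_eb_e$ and $a(P)=\prod_{e\in P}a_e$. The *path kernel* at $u$ is

$$K_u=K_u(w,b)=\sum_{P\in\mathcal P(u)}a(P).$$

Under P1 we have $Z=K_s$ and $\tilde W_P=a(P)/K_s$. The Weight Pushing algorithm gives the edge $e=(u,v)$ the new weight

$$\tilde w_e=\frac{a_eK_v}{K_u}. \tag{2.2}$$

## 3. A Small Digraph That Motivates the Proof

Take three vertices $s,u,t$ and four edges $(s,t),(s,u),(u,u),(u,t)$, each of weight $1/2$. With product weights on the paths, Properties P1–3 hold. Factors not mentioned below equal one.

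First let $b_{(u,u)}=1/2$. The path from $u$ that takes the loop $k$ times has weight proportional to $4^{-k}$. After normalization $k$ is geometric. The first edge is the loop with probability $1/4$, which is the value given by (2.2), and what follows the loop has the same distribution as the whole path. The proof in the next section is this observation for an arbitrary digraph.

Next let $b_{(u,t)}=0$ instead, so that $K_u=0$. Alternatively let $b_{(s,u)}=0$ and $b_{(u,u)}=2$, so that $K_u=\infty$. In both cases $K_s=1/2$ and P4 holds, but (2.2) assigns $0/0$ or $\infty/\infty$ to the loop. Zero kernels do arise in applications, for example in routing when every link leaving a vertex fails.

We call a vertex $u$ *live* if $0<K_u<\infty$, and we use (2.2) on the edges leaving live vertices. For live $u$, a *random path from $u$* is a path drawn from $\mathcal P(u)$ with probabilities $a(P)/K_u$.

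## 4. Correctness of the Weight Pushing Algorithm

The following is Theorem 1 of Takimoto and Warmuth (2003), completed at the vertices where their formula divides by zero or infinity.

**Theorem 1** *Let $W$ and $w$ satisfy P1–3, and let $b$ satisfy P4. Define $\tilde W$ by (2.1), and define $\tilde w$ by (2.2) at the live vertices. At the other vertices take any weights of outflow one, for example the old ones. Then $\tilde W$ and $\tilde w$ satisfy P1–3.*

**Proof** Draw a random path from a live vertex $u$, and let $e=(u,v)$. The outcomes that begin with $e$ are the paths $eP$ with $P\in\mathcal P(v)$, and $eP$ has probability $(a_e/K_u)\,a(P)$. These probabilities are proportional to $a(P)$, and their sum is $a_eK_v/K_u=\tilde w_e\le1$. Therefore:

> **(4.1)** The first edge is $e$ with probability $\tilde w_e$. If this probability is positive, then $v$ is live and, given that the first edge is $e$, the rest is a random path from $v$.

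A path from $u\neq t$ has exactly one first edge. This gives P2 at the live vertices, and at the others P2 holds by choice.

By P4 the source is live, and $\tilde W$ is the distribution of a random path from $s$. This gives P3.

Reveal that path one edge at a time. By (4.1) and the chain rule, it equals $e_1\cdots e_k\in\mathcal P(s)$ with probability $\tilde w_{e_1}\cdots\tilde w_{e_k}$. (If we meet a factor zero, we stop, since both sides are then zero.) This gives P1. ∎

The proof needs neither a kernel recurrence nor a cancellation of kernel ratios along a path. Nor does it trim the graph or check the denominators in advance, because (4.1) keeps the random path on live vertices. The recurrence $K_u=\sum_{e=(u,v)}a_eK_v$, which is used to compute the kernels, is a consequence: at a live $u\ne t$ it is P2 multiplied by $K_u$.

Note that (4.1) holds for arbitrary non-negative edge weights $a_e$. We use it in this form in the appendices.

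## 5. Conclusion

We derived the correctness of weight pushing from the fact that the pushed weights are first-edge probabilities. When all vertices are live, the gain over the usual proof is one calculation in place of two. Both proofs rest on the identity $a(eP)=a_e\,a(P)$, and we do not claim a different mechanism. The further gains are that the other vertices need no separate argument, and that the appendices below need no matrix series and no relative entropy.

Our proof uses non-negative real weights, which is the setting of the theorem. Telescoping has the advantage of also working over other semirings. We do not know whether conditioning can help with the $p$-norm updates that Takimoto and Warmuth ask about.

## Appendix A. On Solving for the Kernels

The next result is Theorem 5 of Takimoto and Warmuth (2003), where it is proved with a series of matrix powers. We divide by the kernels and use the standard maximum principle argument (see Doyle and Snell, 1984).

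**Theorem 2** *Let $a$ be any non-negative edge weights. Suppose that real numbers $k_u$ satisfy $k_t=1$, that*

$$k_u=\sum_{e=(u,v)}a_ek_v\quad\text{for all }u\ne t,$$

*and that $k_u=0$ whenever $K_u=0$. Then $k_u=K_u$ whenever $K_u<\infty$. In particular, if $K_s<\infty$, then $k_u=K_u$ at every vertex reached from $s$ by a path $Q$ with $a(Q)>0$.*

**Proof** For the first claim we need only consider live $u$. Put $h_u=k_u/K_u$. If $e=(u,v)$ has $\tilde w_e=0$, then $a_e=0$ or $K_v=0$, and so $a_ek_v=0$. Dividing the equation at $u\neq t$ by $K_u$ therefore gives

$$h_u=\sum_{e=(u,v):\ \tilde w_e>0}\tilde w_e\,h_v .$$

By (4.1) this is an average of values of $h$ at live vertices. Suppose $h$ attains its maximum at $u$. Then it does so at the next vertex of a random path from $u$, and hence all the way to the sink. Thus $\max h=h_t=1$, and in the same way $\min h=1$. The second claim follows from $a(Q)K_u\le K_s$. ∎

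## Appendix B. On Recovering Edge Weights from Path Weights

The next result is Theorem 6 of Takimoto and Warmuth (2003), where it is proved by decomposing a relative entropy.

**Theorem 3** *If $W$ and $w$ satisfy P1–3, then $W$ determines $w_e$ for every edge $e$ on a path of positive weight.*

**Proof** By P2, $w$ defines a random walk from $s$ that stops at $t$. By P1 the walk follows $P$ with probability $W_P$, and by P3 these outcomes carry all the probability. Let $m(Q)$ be the total $W$-weight of the paths beginning with $Q$. Then $m(Q)$ is the probability that the walk begins with $Q$, which is $\prod_{f\in Q}w_f$. If $Qe$ begins a path of positive weight, then $m(Q)>0$ and $w_e=m(Qe)/m(Q)$. ∎

## Appendix C. Pushing Weights on Regular Expressions

A regular expression $H$ defines a digraph, which we also call $H$.

- Each occurrence of a symbol is a single edge.
- In $H_1\circ\cdots\circ H_k$, the sink of each $H_i$ with $i<k$ is identified with the source of $H_{i+1}$.
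- In $H_1+\cdots+H_k$, all the sources are identified, and so are all the sinks.
- If $H_1$ has source $s_1$ and sink $t_1$, then $H=H_1^*$ has a new source $s$, a new sink $t$ and a new vertex $u_0$. Its new edges are $\varepsilon_1=(s,u_0)$, $\varepsilon_H=(u_0,s_1)$, $\varepsilon_2=(t_1,u_0)$ and $\varepsilon_3=(u_0,t)$.

In each of these digraphs no edge enters the source or leaves the sink. The $\varepsilon$-edges have factor one, so P2 gives $a_{\varepsilon_2}=1$. We write $K^H_u$ for the kernels of the digraph $H$, and $K^H$ for the kernel at its source. The arguments below use the sum, product and sequence rules familiar from Boltzmann sampling (Duchon et al., 2004).

### C.1 Weights on the Edges of the Digraph

Define $\tilde w^H_e$ from the leaves of the syntax tree upward.

1. If $H$ is the symbol $e$, or $H$ is a star and $e$ is its edge $\varepsilon_1$ or $\varepsilon_2$, then $\tilde w_e^H=1$.
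2. If $H$ is a union and $e$ is an edge of $H_i$ leaving the source, then $\tilde w^H_e=(K^{H_i}/K^H)\,\tilde w^{H_i}_e$.
3. If $H=H_1^*$, then $\tilde w^H_{\varepsilon_H}=w_{\varepsilon_H}K^{H_1}$ and $\tilde w^H_{\varepsilon_3}=1-w_{\varepsilon_H}K^{H_1}$.
4. In all other cases $\tilde w^H_e=\tilde w^{H_i}_e$, where $H_i$ is the child containing $e$.

If the tail of $e$ is not live in $H$, any real value may be used instead. The next result combines Theorems 7 and 8 of Takimoto and Warmuth (2003).

**Theorem 4** *If $e=(u,v)$ is an edge of $H$ and $u$ is live in $H$, then $\tilde w^H_e=a_eK_v^H/K_u^H$.*

**Proof** By (4.1) we must show that $\tilde w^H_e$ is the probability that a random path from $u$ in $H$ begins with $e$. Assume this for the children of $H$.

In Rule 1, $e$ is the only edge leaving $u$.

In Rule 2, the path lies in $H_i$ with probability $K^{H_i}/K^H$. If this is positive, the path is conditionally a random path from the source of $H_i$. Otherwise both sides are zero.

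In Rule 3, a path beginning with $\varepsilon_H$ crosses $H_1$, returns by $\varepsilon_2$, and continues with any path from $u_0$. Such paths have total weight $w_{\varepsilon_H}K^{H_1}K^H_{u_0}$ out of $K^H_{u_0}$. All other paths from $u_0$ begin with $\varepsilon_3$.

In Rule 4, the path can leave $H_i$ only through the sink of $H_i$. Split it as $QR$ at its first arrival there. The parts $Q$ and $R$ range independently over their path sets, and the weight is $a(Q)a(R)$. Hence $u$ is live in $H_i$ and $Q$ is a random path from $u$ in $H_i$. It has the same first edge as $QR$. ∎

### C.2 Weights on the Syntax Tree

The faster algorithm of Takimoto and Warmuth stores a probability vector $(\mu^H_i)_i$ at each union and a number $\mu^H\in[0,1)$ at each star. These weights define a random *run* of $H$. A symbol outputs itself, and a concatenation runs its children in order. A union runs child $i$ with probability $\mu^H_i$. A star repeatedly chooses between running its child, with probability $\mu^H$, and stopping. Since $\mu^H<1$, a run ends with probability one.

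Let $W^H_P$ be the probability of the run $P$, and let $b(P)$ be the product of the factors of its output symbols. The *pseudo-kernel* is $\mathcal K^H=\sum_PW^H_P\,b(P)$. At unions and stars with $0<\mathcal K^H<\infty$, the respective updates are

$$\tilde\mu^H_i=\mu^H_i\,\mathcal K^{H_i}/\mathcal K^H\qquad\text{and}\qquad\tilde\mu^H=\mu^H\,\mathcal K^{H_1}. \tag{C.1}$$

The other nodes keep their weights. The next result combines Lemmas 9 and 10 of Takimoto and Warmuth (2003), which are proved there by two further inductions. We reduce it to ordinary weight pushing by inserting edges as in the construction of Thompson (1968).

**Theorem 5** *For a symbol $e$, a concatenation, a union and a star, $\mathcal K^H$ equals respectively*

$$b_e,\qquad\prod_i\mathcal K^{H_i},\qquad\sum_i\mu^H_i\mathcal K^{H_i},\qquad\frac{1-\mu^H}{1-\mu^H\mathcal K^{H_1}},$$

*where the last value is read as $\infty$ if $\mu^H\mathcal K^{H_1}\ge1$. If $0<\mathcal K^H<\infty$, then under $\tilde\mu$ the run $P$ of $H$ has probability $W^H_P\,b(P)/\mathcal K^H$.*

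**Proof** Replace every union $H_1+\cdots+H_k$ by $\delta_1\circ H_1+\cdots+\delta_k\circ H_k$, where the $\delta_i$ are new symbols with factor one. Give $\delta_i$ the weight $\mu^H_i$. At every star give $\varepsilon_H$ the weight $\mu^H$ and $\varepsilon_3$ the weight $1-\mu^H$. Give all remaining edges weight one.

The runs are now exactly the source-to-sink paths, and the probability of a run is the product of its edge weights. So P1–3 hold and $\mathcal K^H=K^H$. The four formulas are the total weights of a single edge, a Cartesian product, a disjoint union and a geometric series.

In the new expression Rule 2 applies only to the edges $\delta_i$, once to each. Rules 1–4 therefore reproduce the same assignment of edge weights, with $\mu$ replaced by $\tilde\mu$. By Theorem 4 this assignment agrees with (2.2) at the live vertices, and it has outflow one at every vertex but the sink. Theorem 1 gives the last claim. ∎

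Several runs may output the same word. They have the same value of $b(P)$, so summing over them gives the corresponding statement for words.
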